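# A Sharp Precision and Refinement Threshold for Pattern Search to Avoid Generic Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive precision pattern search algorithms minimize a smooth cost function on $\mathbb R^n$ through approximations that may be discontinuous. If the error bound $\varphi_j$ on the mesh of size $\Delta_j$ is $o(\Delta_j)$, these algorithms are known to find stationary points. The points found need not be minimizers.

We determine when the errors can no longer make a saddle point attractive. Suppose that the mesh sizes are fixed in advance, and that $\gamma_j=\varphi_j/\Delta_j\ge\Delta_j$ decreases to zero. Suppose also that the cost is twice continuously differentiable, and that its Hessians at stationary points satisfy a generic nondegeneracy condition. For cyclic, fixed priority or complete polling on any rational positive spanning set, we prove that if
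$$\liminf_{j\to\infty}\ \gamma_{j+1}\gamma_j^{\,n-1}/\Delta_j^{\,n}=0,$$
then from almost every initial point every bounded run converges to a strict local minimizer. This holds even if the errors are chosen after the initial point. The result extends to linear constraints, given conforming directions and a corresponding nondegeneracy condition.

For three classical algorithms and every $n\ge2$, the condition is also necessary. When it fails, one fixed sequence of approximations draws an open set of initial points to the saddle point of a quadratic. For power law errors, we also compute the largest possible Hausdorff dimension of the exceptional set when the mesh exponents grow geometrically at a rate beyond the threshold.

**Key words:** Generalized pattern search, adaptive precision, saddle points, nested meshes, Diophantine approximation, Hausdorff dimension.

## 1 Introduction

Generalized pattern search (GPS) algorithms move between the points of a mesh by comparing cost values, and refine the mesh when no neighboring point is better. Coordinate search and the algorithm of Hooke and Jeeves [12] are of this kind. Their first order convergence theory goes back to Torczon [21]. Audet [3] showed that second order optimality cannot be guaranteed, and Abramson [1] obtained curvature conditions along the search directions only. Full second order results use further ingredients, such as asymptotically dense trial directions or points [2, 4], approximate Hessians [10], or fresh random directions [7, 16].

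When the cost is computed by simulation, only approximate values are available. Polak and Wetter [19] proposed GPS algorithms on nested meshes that tighten the solver tolerances at each refinement. They proved that errors of order $o(\Delta_j)$ suffice for stationarity, whatever the refinement factors. A designer, however, wants a minimizer of the true cost.

For gradient methods, the usual reassurance is that almost every initial point avoids strict saddle points. This was proved for many first order methods by Lee et al. [15], for nonautonomous iterations by Muşat and Boumal [18], and for finite differences of exact values by Flokas et al. [9], who ask whether direct search has similar guarantees. These results rest on stable manifold theorems. Their conclusion can be destroyed by arbitrarily small errors (Remark 5.6). Jin et al. [14] do allow arbitrary bounded errors, but they use random sampling throughout the run.

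In this paper we show that deterministic pattern search can avoid saddle points under errors of this kind, and we find the exact condition. The governing quantity is
$$\chi_j\triangleq\frac{\gamma_{j+1}\,\gamma_j^{\,n-1}}{\Delta_j^{\,n}},\qquad \gamma_j\triangleq\frac{\varphi_j}{\Delta_j}.\tag{1}$$
Near a saddle point, the search on the $j$-th mesh ends within $O(\gamma_j)$ of that point. It can stay near the saddle point on the next mesh only if it has ended in a layer of thickness $O(\gamma_{j+1})$. The ratio $\chi_j$ compares the volume of this layer with that of one mesh cell.

Under a generic condition on the Hessians, we prove that $\liminf\chi_j=0$ makes bounded runs converge to strict local minimizers from almost every initial point. For three classical algorithms we prove the converse. For example, with errors $O(\Delta_j^{3/2})$, the necessary and sufficient condition is $\liminf\Delta_{j+1}/\Delta_j^{n+1}=0$. Thus the refinement factors, which play no role in first order convergence, decide second order convergence, and the threshold depends on the dimension.

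Several of our tools have precedents. Bounding the thickness of a trapping region by comparing two runs is an idea of Jin et al. [13]. Our main estimate, Lemma 5.2, is a counterpart for indefinite forms of the boundedness theorem for relaxation methods [5], and its induction resembles that of Sharifnassab et al. [20]. The converse uses classical badly approximable linear forms [6].

## 2 Notation

1. Throughout, $n\ge2$. The components of $x\in\mathbb R^n$ are $x^1,\dots,x^n$, the unit vectors are $e_1,\dots,e_n$, and $t_+\triangleq\max\{t,0\}$.
2. $B(x,R)$ is a closed Euclidean ball. Lebesgue measure is denoted by $\operatorname{vol}$ and Hausdorff dimension by $\dim_H$.
3. A *saddle point* is any stationary point that is not a local minimizer.
4. A symmetric matrix $H$ is *nondegenerate on* a subspace $V$ if the bilinear form $\langle u,Hv\rangle$ is nondegenerate on $V$.
5. $c$ and $C$ are positive constants that may change from line to line. They never depend on the mesh index $j$.

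## 3 Minimization Problem

We consider the problem
$$\min_{x\in X}f(x),\tag{2}$$
where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable. Until Section 5.5, $X=\mathbb R^n$. On its $j$-th mesh, the algorithm sees only an approximation $f_j$ of $f$.

**Assumption 3.1 (Schedule)** *The mesh sizes $\Delta_j=r^{-s_j}$ and the error bounds $\varphi_j$ are fixed in advance. Here $r\ge2$ and $0\le s_0<s_1<\cdots$ are integers. The sequence $\gamma_j=\varphi_j/\Delta_j$ is nonincreasing, tends to zero, and satisfies $\gamma_j\ge\Delta_j$.* □

This assumption is in force throughout the paper. It implies that $\sum_j\varphi_j<\infty$.

**Definition 3.2 (Admissible Approximations)** *A sequence of functions $f_j:X\to\mathbb R$ is* admissible *if for every bounded $S\subset X$ there is a $K$ such that $|f_j-f|\le K\varphi_j$ on $S$ for all sufficiently large $j$.* □

**Remark 3.3** No continuity is required of the $f_j$, and the algorithm does not know $K$. The condition $\gamma_j\to0$ is the precision condition of [19]. Errors smaller than $\Delta_j^2$ are admissible for $\varphi_j=\Delta_j^2$, so our positive results include them. Our converse makes no claim about such errors. □

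## 4 Generalized Pattern Search Algorithms

### 4.1 Meshes and Polling Rules

Let $D=(d_1,\dots,d_m)$ be a list of nonzero rational vectors that positively span $\mathbb R^n$. Their integer combinations form a lattice $\Lambda$. For an initial point $x_0$, the meshes $M_j\triangleq x_0+\Delta_j\Lambda$ are nested. We call $d$ *improving* at $x$ if $f_j(x+\Delta_jd)<f_j(x)$.

**Definition 4.1 (Polling Rules)** *A* local search *at the current point $x$ follows one of three rules.*

1. Cyclic: *for $i=1,\dots,m$ in turn, replace $x$ by $x+\Delta_jd_i$ if $d_i$ is improving at $x$.*
2. Priority: *replace $x$ by $x+\Delta_jd_i$ for the first improving $d_i$, if there is one.*
3. Complete: *if some direction is improving, replace $x$ by any point that minimizes $f_j$ on $x+\Delta_jD$.*

*The local search* fails *if it makes no move.* □

### 4.2 A Model Algorithm

The following is the algorithm of [19], with prescribed refinements and a specified local search.

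**Algorithm 4.2 (Model GPS Algorithm)**

- **Data:** An initial point $x_0$, a schedule, a list $D$, and a polling rule.
- **Step 0:** Set $j=0$ and $x=x_0$.
- **Step 1 (Global Search, optional):** Examine finitely many points of $M_j$. If one of them lowers $f_j$, move there and repeat Step 1.
- **Step 2 (Local Search):** Perform a local search. Unless it fails, go to Step 1.
- **Step 3 (Parameter Update):** Record $y_j=x$, replace $j$ by $j+1$, and go to Step 1.

The part of the computation that uses $f_j$ is *level $j$*. A level is *plain* if it omits Step 1. The *run* $\{x_k\}$ lists all successive current points, with one repetition at each refinement.

**Remark 4.3** In a bounded run every level is finite, because $f_j$ decreases strictly and the mesh is discrete. All runs are bounded if $f$ has bounded level sets and $|f_j-f|\le K\varphi_j$ everywhere, for all $j$. □

**Example 4.4** Our converse results concern the following three algorithms, in which all levels are plain and $\Lambda=\mathbb Z^n$.

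1. *Coordinate search:* the cyclic rule with $D=(e_1,-e_1,\dots,e_n,-e_n)$. Its local search is the exploratory move of [12].
2. *Opportunistic compass search:* the priority rule with the same $D$.
3. *Full factorial search:* the complete rule with $D=\{-1,0,1\}^n\setminus\{0\}$. □

### 4.3 Regular Cost Functions

For the cyclic and priority rules, let $\mathcal A$ be the set of unit vectors $\pm d/\|d\|$, $d\in D$. For the complete rule, let $\mathcal A$ be the set of normalized nonzero differences of elements of $D\cup\{0\}$.

**Definition 4.5 (Regularity)** *The function $f$ is* regular *if, at each stationary point, its Hessian is nondegenerate on every subspace spanned by elements of $\mathcal A$.* □

This condition excludes a proper algebraic subset of the symmetric matrices. For the first two algorithms of Example 4.4, it says that no principal minor vanishes. Since $\mathcal A$ spans $\mathbb R^n$, a regular function has finitely many stationary points in each bounded set, and its local minimizers are strict.

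**Definition 4.6 (Exceptional Set, Safe Schedule)** *Suppose that all levels are plain. The* exceptional set *$E(f)$ consists of the points $x_0$ for which some admissible approximations produce a bounded run that does not converge to a strict local minimizer. The schedule is* safe *if $E(f)$ has measure zero for every regular $f$.* □

## 5 Convergence Results

### 5.1 Inexact Descent on an Indefinite Quadratic Form

Let $H$ be symmetric and nondegenerate on every subspace spanned by elements of $\mathcal A$, and let $Q(u)\triangleq\langle u,Hu\rangle$.

**Definition 5.1** *For $\varepsilon>0$, an* $\varepsilon$-path *is a polygonal path such that each segment runs in some direction $a\in\mathcal A$ and satisfies $\langle Hu,a\rangle\le\varepsilon$ at all of its points $u$.* □

Such a path may climb slightly on each segment. We first show that the climbs cannot accumulate, however long the path is.

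**Lemma 5.2** *There are $c_*,C_*>0$, depending only on $H$ and $\mathcal A$, such that every $\varepsilon$-path from $u$ to $u'$ satisfies*
$$Q(u')-Q(u)\le C_*\varepsilon^2-c_*\|u'-u\|^2.\tag{3}$$

**Proof.** Call $\ell\triangleq\|u'-u\|$ the *displacement* of the path, and call
$$Q(u)-Q(u')=-\langle H(u+u'),u'-u\rangle\tag{4}$$
its *drop*. For a point $z$, let $V(z,M)\triangleq\operatorname{span}\{a\in\mathcal A:|\langle Hz,a\rangle|\le M\varepsilon\}$.

We prove by induction on $k=0,\dots,n$ that there are constants $M_k\ge1$, $\kappa_k\in(0,1]$ and $C_k>0$ with the following property. If $\dim V(z,M_k)\le k$ at every point $z$ of an $\varepsilon$-path, then
$$\text{drop}\ge\kappa_k\varepsilon\ell-C_k\varepsilon^2.\tag{5}$$

For $k=0$, take $M_0=\kappa_0=C_0=1$. By continuity, every direction $a$ used by the path satisfies $\langle Hz,a\rangle<-\varepsilon$ along the whole path. Then (4) shows that the drop is at least $2\varepsilon\ell$.

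Suppose that the claim holds for $k-1$, and write $M=M_{k-1}$ and $\kappa=\kappa_{k-1}$. We take $M_k=N+\|H\|L$, where $N\ge M$ and $L$ will be chosen below, in that order.

Consider first a *short* path, that is, one that stays within $L\varepsilon$ of its starting point $u$. Let $V\triangleq V(u,M_k)$, so that $\dim V\le k$. Every $a\in\mathcal A\setminus V$ satisfies $|\langle Hz,a\rangle|>N\varepsilon$ along the path. Hence $V(z,M)\subset V$ along the path. Moreover, if the path uses such an $a$, then $\langle Hz,a\rangle<-N\varepsilon$ throughout.

If $\dim V(z,M)<k$ everywhere on the path, the induction hypothesis applies. Otherwise, let $u_1$ and $u_2$ be the first and last points at which $\dim V(z,M)=k$. They exist because this condition is closed. By the induction hypothesis and continuity, the parts before $u_1$ and after $u_2$ satisfy (5) with index $k-1$.

For the middle part, collect its segments to write
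$$u_2-u_1=v+\sum_{a\notin V}\lambda_aa,\qquad v\in V,\quad\lambda_a\ge0,\quad\lambda\triangleq\sum_{a\notin V}\lambda_a.$$
Let $\Pi$ be the orthogonal projection onto $V$. Since $V(u_1,M)=V(u_2,M)=V$, we have $\|\Pi Hu_i\|\le A\varepsilon$ for $i=1,2$. Since $\Pi H$ is invertible on $V$, it follows that $\|v\|\le A'(\varepsilon+\lambda)$. The set $\mathcal A$ is finite, so $A$ and $A'$ depend only on $H$, $\mathcal A$ and $M$.

By (4), the drop of the middle part is at least $2N\varepsilon\lambda-2A\varepsilon\|v\|$. Its displacement is at most $\lambda+\|v\|$. Put $A''\triangleq(2A+1)A'$ and choose $N\ge M$ with $2N\ge1+A''$. Then the drop of the middle part is at least $\varepsilon\|u_2-u_1\|-A''\varepsilon^2$.

Adding the three parts, we find that every short path satisfies
$$\text{drop}\ge\kappa\varepsilon\ell-C_k\varepsilon^2,\qquad C_k\triangleq2C_{k-1}+A''.$$
The constant $C_k$ does not depend on $L$, so we may choose $L=2C_k/\kappa$.

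Now cut a general path whenever it first reaches distance $L\varepsilon$ from the preceding cut. Each full piece has displacement $L\varepsilon$ and drop at least $\kappa L\varepsilon^2/2$. Adding these drops and that of the last piece gives (5) with $\kappa_k=\kappa/2$. This completes the induction.

For $k=n$, (5) holds for all $\varepsilon$-paths. Let $\varepsilon'\triangleq\kappa_n\ell/(2C_n)$ and $c_*\triangleq\kappa_n^2/(4C_n)$. If $\varepsilon'\ge\varepsilon$, the path is also an $\varepsilon'$-path, and (5) gives a drop of at least $c_*\ell^2$. Otherwise $c_*\ell^2<C_n\varepsilon^2$, and (5) gives (3) with $C_*=2C_n$. □

### 5.2 Unconstrained Minimization

Let $f$ be regular. Suppose that $|g-f|\le K\varphi_j$ on a bounded set that contains $x$ and $x+\Delta_jD$. Since $\Delta_j\le\gamma_j$, Taylor's theorem gives
$$g(x+\Delta_jd)-g(x)=\Delta_j\big(\langle\nabla f(x),d\rangle+O(\gamma_j)\big),\qquad d\in D.\tag{6}$$
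Because $D$ spans positively, a local search on $g$ can fail at $x$ only if
$$\|\nabla f(x)\|\le C\gamma_j.\tag{7}$$

Fix $K$ and a saddle point $x^*$, and let $H\triangleq\nabla^2f(x^*)$. Choose a ball $U\triangleq B(x^*,R)$, with $R\le1$, so small that $\omega\triangleq\max_U\|\nabla^2f-H\|$ satisfies
$$8C_*\omega^2\le c_*,\qquad8\omega\le c_*,\qquad2\omega\|H^{-1}\|\le1.\tag{8}$$
By (7) and (8), a local search can fail at $x\in U$ only if $\|x-x^*\|\le C_1\gamma_j$, for a suitable constant $C_1$.

A *$j$-passage* is a finite sequence of current points, all in $U$, produced from any starting point by repeated local searches with mesh size $\Delta_j$. The searches may use any one function $g$ with $|g-f|\le K\varphi_j$ on $B(x^*,2R)$. The passage *terminates* if it ends with a failed local search. We consider only large $j$, so that all trial points lie in $B(x^*,2R)$.

**Lemma 5.3 (Coupling)** *The moves of two terminating $j$-passages can be interleaved, singly or simultaneously, so that the following holds for their current points $z$ and $z'$. Every nonzero change of $z-z'$ has length $O(\Delta_j)$ and a direction $a\in\mathcal A$ such that, before the change,*
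$$\langle\nabla f(z),a\rangle\le C\gamma_j,\qquad\langle\nabla f(z'),a\rangle\ge-C\gamma_j.\tag{9}$$

**Proof.** A passage that has terminated may continue to poll, since it will not move.

For the cyclic rule, let both passages try the same direction $d$ at the same time. For the priority rule, let $d$ be the first direction that is improving for at least one passage, and move each passage for which it is improving. This is the move that the rule prescribes for that passage. In both cases, $z-z'$ changes only when one passage accepts $d$ and the other does not. Then (6) gives (9), with $a=d/\|d\|$ if the first passage moves and $a=-d/\|d\|$ otherwise.

For the complete rule, advance both passages together, with steps $d,d'\in D\cup\{0\}$. Each step minimizes the corresponding approximate cost over $D\cup\{0\}$. By (6), $\langle\nabla f(z),d-d'\rangle\le C\gamma_j$ and $\langle\nabla f(z'),d'-d\rangle\le C\gamma_j$. This is (9). □

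Let $Z_j$ be the set of points in $B(x^*,C_1\gamma_j)$ at which some terminating $(j+1)$-passage starts. It accounts for all choices of the errors at once.

**Proposition 5.4** *For all sufficiently large $j$, the following hold.*

1. *$Z_j$ can be covered by $C(\gamma_j/\gamma_{j+1})^{n-1}$ balls of radius $\gamma_{j+1}$.*
2. *If a $(j+1)$-passage starts in $B(x^*,C_1\gamma_j)$ and its next move would leave $U$, then its last point $z$ satisfies $f(z)\le f(x^*)-c_*R^2/4$.*

**Proof.** 1. Let $x,x'\in Z_j$. Couple two terminating passages from these points, and join the successive differences $z-z'$ by segments. This gives a path from $x-x'$ to a point $u'$ with $\|u'\|\le2C_1\gamma_{j+1}$. Let $\bar u$ be a point of largest norm on the path. We have
$$\|\nabla f(z)-\nabla f(z')-H(z-z')\|\le\omega\|z-z'\|.$$
Hence, by (9), the path is an $\varepsilon$-path with $\varepsilon=C\gamma_{j+1}+\omega\|\bar u\|$. Applying Lemma 5.2 before and after $\bar u$, we obtain
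$$Q(u')-Q(x-x')\le2C_*\varepsilon^2-c_*\|\bar u-u'\|^2\le C\gamma_{j+1}^2+\big(4C_*\omega^2-c_*/2\big)\|\bar u\|^2.$$
By (8), it follows that
$$Q(x-x')\ge-C\gamma_{j+1}^2.\tag{10}$$

Let $v$ be a unit eigenvector of $H$ with a negative eigenvalue. If $x-x'=tv+b$ with $b\perp v$, then (10) gives $|t|\le C(\|b\|+\gamma_{j+1})$. Cover the projection of $Z_j$ onto $v^\perp$ by $C(\gamma_j/\gamma_{j+1})^{n-1}$ sets of diameter $\gamma_{j+1}$. The part of $Z_j$ above each set has diameter $O(\gamma_{j+1})$. This proves the first claim.

2. By (6), every accepted direction has directional derivative at most $C\gamma_{j+1}$. Hence the passage, translated by $-x^*$, is an $\varepsilon$-path with $\varepsilon=C\gamma_{j+1}+\omega R$. As $j\to\infty$, its starting point tends to zero and its displacement tends to $R$, uniformly over such passages. By Lemma 5.2,
$$f(z)-f(x^*)\le\tfrac12Q(z-x^*)+\tfrac12\omega R^2\le\tfrac12\big(C_*\omega^2+\omega-c_*\big)R^2+o(1).$$
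The claim follows from (8). □

We can now show that the errors cannot hold the algorithm at a saddle point.

**Theorem 5.5 (Convergence to a Local Minimizer)** *Let $f$ be regular, and let $J\subset\mathbb N$ be an infinite set along which $\chi_j\to0$. Then for almost every $x_0$ the following holds, simultaneously for all admissible approximations and all global searches.*

*If a run of Algorithm 4.2 is bounded, and level $j+1$ is plain for every $j\in J$, then some accumulation point $x^*$ of the run is a strict local minimizer, and $f(x_k)\to f(x^*)$. If in addition $\|x_{k+1}-x_k\|\to0$, then $x_k\to x^*$.*

*In particular, every schedule with $\liminf\chi_j=0$ is safe.*

**Proof.** Fix positive integers $N$ and $K$. For large $j$, let $\widetilde Z_j$ be the union of the covering balls of Proposition 5.4 over the finitely many saddle points in $B(0,N)$. We may assume that each ball meets the set it helps to cover. Put $B_j\triangleq\widetilde Z_j+\Delta_j\Lambda$. A bounded set $S$ meets $O(\Delta_j^{-n})$ of these translates, and hence
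$$\operatorname{vol}(B_j\cap S)\le C\Delta_j^{-n}\gamma_j^{n-1}\gamma_{j+1}=C\chi_j.\tag{11}$$
Therefore the set $E_{N,K}$ of points that lie in $B_j$ for all large $j\in J$ has measure zero. Let $x_0$ lie outside all the sets $E_{N,K}$.

Consider a run as in the statement. Choose $N$ so that it lies in $B(0,N)$, and then choose $K$ as in Definition 3.2 for $B(0,N+2)$. If $x_k$ belongs to a sufficiently late level $j$, then every later point has cost at most $f(x_k)+2K\sum_{i\ge j}\varphi_i$. Hence $f(x_k)$ converges.

There are infinitely many $j\in J$ with $x_0\notin B_j$. For these $j$ we have $y_j\notin\widetilde Z_j$, because $y_j\in x_0+\Delta_j\Lambda$. Along a subsequence of them, $y_j$ converges to a point $x^*$. This point is stationary by (7), and $f(x_k)\to f(x^*)$.

Suppose that $x^*$ is a saddle point. For large $j$ in the subsequence, $y_j\in B(x^*,C_1\gamma_j)\setminus Z_j$. Level $j+1$ is plain and finite, so it must leave $U$. By Proposition 5.4, it contains a point of cost at most $f(x^*)-c_*R^2/4$. This contradicts $f(x_k)\to f(x^*)$. Hence $x^*$ is a strict local minimizer.

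Finally, for small $\delta>0$, the minimum of $f$ on the shell $\delta\le\|x-x^*\|\le2\delta$ exceeds $f(x^*)$. The run therefore eventually avoids this shell. If its steps tend to zero, it eventually cannot cross the shell, and so $x_k\to x^*$. □

**Remark 5.6**

1. Every error law $\varphi(\Delta)=o(\Delta)$ has a safe schedule. Put $\varphi_j=\max\{\varphi(\Delta_j),\Delta_j^2\}$, and choose $\Delta_{j+1}$ so small that $\gamma_{j+1}\le\Delta_j^n/(j+1)$.
2. Gradient descent has no analogous property. Let $f(s,t)=(s^2-t^2)/2$, and let the step size be $\alpha\in(0,1)$. At any one iteration, add to $f$ the function $(1+\alpha)t^2\psi(t/\delta)/(2\alpha)$, where $\psi$ is a smooth cutoff equal to $1$ on $[-1,1]$. This changes values by $O(\delta^2)$ and gradients by $O(\delta)$. It also maps the strip $|t|\le\delta$ onto the line $t=0$. An open set of initial points then converges to the saddle point, however small $\delta$ is. In pattern search, by contrast, errors cannot move a point off its mesh. □

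### 5.3 Necessity of the Condition

We now consider the algorithms of Example 4.4. Define
$$w(x)\triangleq x^1-\sum_{i=2}^n\theta_ix^i,\qquad\theta_i\triangleq\frac{2^{(i-1)/n}}{16n},\qquad f(x)\triangleq\frac12\sum_{i=2}^n(x^i)^2-\frac\mu2w(x)^2.\tag{12}$$
Note that $\sum_i\theta_i<1/8$. On any subspace, the determinant of the Hessian form is a polynomial in $\mu$ that is positive at $\mu=-1$. We can therefore fix $\mu\in(0,1]$ so that $f$ is regular for all three algorithms. Its only stationary point is the saddle point $0$.

The choice of $\theta$ ensures that every mesh comes close to the ridge $w=0$. The following lemma is classical [6]. We include its proof.

**Lemma 5.7** *There is an $L\ge1$ such that, for all $N\ge1$, $\Delta>0$ and $b\in\mathbb R$, every translate of $\Delta\mathbb Z^n$ contains a point $p$ with*
$$b-LN\Delta\le p^i\le b\quad(i\ge2),\qquad|w(p)|\le\Delta N^{1-n}.$$

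**Proof.** Let $k\in\mathbb Z^n\setminus\{0\}$ satisfy $|w(k)|\le1$ and $|k^i|\le N$ for $i\ge2$. Then $16n\,w(k)$ is a nonzero algebraic integer in $\mathbb Q(2^{1/n})$, and its other $n-1$ conjugates are $O(N)$. Its norm is a nonzero integer, so $|w(k)|\ge cN^{1-n}$.

It follows that the lattice
$$\{(N^{n-1}w(k),\,k^2/N,\dots,k^n/N):k\in\mathbb Z^n\}$$
has no nonzero vector shorter than a constant that is independent of $N$. Its determinant is $1$. By Minkowski's second theorem, the product of its successive minima is bounded, and hence so is each of them. Its covering radius in the maximum norm is therefore at most some $C\ge1$, independent of $N$. Apply this with $CN$ in place of $N$, scale by $\Delta$, and take $L=2C^2$. □

Let $h_j\triangleq\min\{\gamma_{j+1},\Delta_j\}$, and let $\{\rho_j\}$ be any sequence with
$$\rho_j\ge\Delta_j,\qquad\sum_{i\ge j}\rho_i\le C\gamma_j.\tag{13}$$
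Put $b_j\triangleq4\gamma_j+17\sum_{i\ge j}\rho_i$, so that $b_j\le C_0\gamma_j$ for some $C_0$. Define the target sets $T_j$ and the nonempty open set $\Omega$ by
$$T_j\triangleq\{x:\ b_j-\rho_j\le x^i\le b_j\ (i\ge2),\ \ |w(x)|\le h_j\},$$
$$\Omega\triangleq\{x:\ x^i>b_0+16\gamma_0\ (i\ge2),\ \ |w(x)|<\gamma_0\}.$$

**Proposition 5.8** *There is one admissible sequence $\{f_j\}$ for (12) with the following property. If $x_0\in\Omega$ and $M_j\cap T_j\ne\emptyset$ for every $j$, then each algorithm of Example 4.4 converges to $0$.*

**Proof.** On a coset of $\Delta_j\mathbb Z^n$ that misses $T_j$, put $f_j=f$. On any other coset, let $p$ be its lexicographically first point in $T_j$, and define
$$\eta(x)\triangleq|w(x)-w(p)|-\min\{2\gamma_j,\ (x^n-p^n)_+/8\},$$
$$f_j(x)\triangleq f(x)+9\gamma_j\min\{\eta(x)_+,\,5\Delta_j\}+(C_0+4)\,\varphi_j\,\#\{i\ge2:x^i<p^i\}.\tag{14}$$
Then $|f_j-f|\le C\varphi_j$ everywhere. The set $\eta\le0$ is a funnel that narrows toward $p$, and the second term of (14) is its wall.

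Write $\Delta=\Delta_j$ and $\gamma=\gamma_j$. Wherever $\eta\le5\Delta$, we have $|w|\le h_j+2\gamma+5\Delta\le8\gamma$. Changing each of $x^2,\dots,x^n$ by at most $\Delta$ changes $w$ by at most $\Delta/8$ and $\eta$ by at most $\Delta/4$. The following two statements therefore hold for steps between points of the coset at which $\eta\le5\Delta$.

(a) For $i\ge2$, the step $-\Delta e_i$ lowers $f_j$ if $x^i>p^i$, and raises it if $x^i=p^i$. Indeed, the terms that contain $w$ and $\eta$ change by at most $(1+9/4)\gamma\Delta$ in total. In the first case, $(x^i)^2/2$ falls by at least $\Delta p^i\ge4\gamma\Delta$. In the second case, it falls by at most $C_0\gamma\Delta$, while the last term of (14) rises by $(C_0+4)\gamma\Delta$.

(b) If $\eta(x)\ge\Delta$, then the step $\pm\Delta e_1$ that reduces $|w-w(p)|$ lowers $f_j$, and the opposite step raises it. Indeed, the wall term changes by $9\gamma\Delta$, while $f$ changes by at most $8\gamma\Delta$.

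We claim that every local search preserves the conditions
$$x^i\ge p^i\quad(i\ge2),\qquad\eta(x)\le3\Delta.\tag{15}$$
If (15) holds at its start, then all of its trial points have $\eta\le5\Delta$. By (a), no coordinate $i\ge2$ increases or passes below $p^i$. For the complete rule, this follows by varying one component of the chosen step. If $\eta\le3\Delta/2$ at the start, then $\eta\le11\Delta/4$ at the end.

If instead $\eta>3\Delta/2$, then (b) forces the inward step in the first coordinate. For the cyclic and priority rules, this is because that coordinate is tried first. For the complete rule, apply (b) to the trial point that has the chosen components $i\ge2$ and an unchanged first coordinate; there $\eta>5\Delta/4$. In each case $\eta$ decreases. This proves the claim.

Suppose that level $j$ starts with (15) satisfied. It stays in a bounded set, so it ends. At its last point, (a) gives $x^i=p^i$ for $i\ge2$. Then $\eta=|x^1-p^1|$ is a multiple of $\Delta$, and (b) shows that it is zero. Hence $y_j=p\in T_j$.

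Level $0$ starts with (15) satisfied, by the definition of $\Omega$. If $y_{j-1}\in T_{j-1}$, then the target $p$ of level $j$ satisfies
$$y_{j-1}^i-p^i\ge b_{j-1}-\rho_{j-1}-b_j\ge16\rho_{j-1}\qquad(i\ge2),$$
$$|w(y_{j-1})-w(p)|\le2h_{j-1}\le\min\{2\gamma_j,\,2\rho_{j-1}\}.$$
Thus (15) holds at the start of every level. During level $j\ge1$, we have $0\le x^i\le b_{j-1}$ for $i\ge2$, and $|w|\le8\gamma_j$. Hence $x_k\to0$. □

**Theorem 5.9 (Sharp Threshold)** *For each algorithm of Example 4.4, a schedule is safe if and only if $\liminf\chi_j=0$. If $\liminf\chi_j>0$, then a single admissible sequence of approximations makes all three algorithms converge to the saddle point of (12) from a nonempty open set of initial points.*

**Proof.** Sufficiency follows from Theorem 5.5. Suppose that $\liminf\chi_j>0$, and put
$$\rho_j\triangleq L\Delta_j(\Delta_j/h_j)^{1/(n-1)}=L\max\{\Delta_j,\sigma_j\},\qquad\sigma_j\triangleq\big(\Delta_j^n/\gamma_{j+1}\big)^{1/(n-1)}.\tag{16}$$
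We verify (13). We have $\sigma_i=\gamma_i\chi_i^{-1/(n-1)}\le C\gamma_i$. Hence the sum of $\sigma_i$ over the indices $i\ge j$ with $\gamma_{i+1}\le\gamma_i/2$ is at most $2C\gamma_j$. For every other index, $\gamma_{i+1}>\Delta_i/2$, and so $\sigma_i\le2\Delta_i$. Since $\sum_{i\ge j}\Delta_i\le2\gamma_j$, (13) follows.

By Lemma 5.7 with $N=(\Delta_j/h_j)^{1/(n-1)}$, every translate of $\Delta_j\mathbb Z^n$ meets $T_j$. Proposition 5.8 therefore applies to every $x_0\in\Omega$. □

**Corollary 5.10 (Power Law Errors)** *Let $\varphi_j=\Delta_j^q$ with $1<q\le2$, and let*
$$P_*\triangleq1+n\,\frac{2-q}{q-1}.$$
*For each algorithm of Example 4.4, the schedule is safe if and only if $\limsup_j\,(s_{j+1}-P_*s_j)=\infty$.*

**Proof.** By (1), $\log_r(1/\chi_j)=(q-1)(s_{j+1}-P_*s_j)$. □

In particular, when $q<2$, refinement factors that tend to infinity are not enough. Even the schedule $\Delta_j=2^{-j^2}$ is unsafe.

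### 5.4 Dimension of the Exceptional Set

Beyond the threshold, the exceptional set has measure zero. It can nevertheless be larger than any hypersurface.

**Theorem 5.11** *Let $\varphi_j=\Delta_j^q$ with $1<q<2$, and suppose that $s_{j+1}/s_j\to P\in(P_*,\infty)$. Then for every $D$, every rule of Definition 4.1 and every regular $f$,*
$$\dim_HE(f)\le n-\frac{P-P_*}{P-1}.\tag{17}$$
*Equality holds for the function (12) and each algorithm of Example 4.4.*

**Proof.** Let $\beta\triangleq(P-P_*)/(P-1)\in(0,1)$. We have $\sum_{i\le j}s_i/s_{j+1}\to1/(P-1)$ and $j=o(s_j)$. Hence, for any fixed $j_0$ and $C>0$,
$$\prod_{i=j_0}^j(C\chi_i)=\gamma_{j+1}^{\,\beta+o(1)}.\tag{18}$$

*Upper bound.* By the proof of Theorem 5.5 with $J=\mathbb N$, it suffices to consider the sets $S\cap\bigcap_{i\ge j_0}B_i$, where $S$ is bounded. Suppose that $S\cap B_{j_0}\cap\dots\cap B_{j-1}$ is covered by $\nu_{j-1}$ balls of radius $\gamma_j$. Each ball meets at most $C(\gamma_j/\Delta_j)^n$ of the translates of $\widetilde Z_j$ that form $B_j$. Each translate consists of at most $C(\gamma_j/\gamma_{j+1})^{n-1}$ balls of radius $\gamma_{j+1}$. The next intersection is therefore covered by $\nu_j$ such balls, where
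$$\nu_j\gamma_{j+1}^n\le C\chi_j\,\nu_{j-1}\gamma_j^n.$$
By (18), $\nu_j\le\gamma_{j+1}^{\beta-n+o(1)}$. This gives (17).

*Lower bound.* Let $\ell_j\triangleq\Delta_j^n/\gamma_j^{n-1}=\gamma_{j+1}/\chi_j$ and $m_j\triangleq\lfloor\gamma_j/(3\ell_j)\rfloor$. Choose $j_0\ge1$ so that $\gamma_{j+1}\le\ell_j$ and $m_j\ge2$ for $j\ge j_0$. For these $j$ we have $h_j=\gamma_{j+1}$, since $\ell_j\le\Delta_j$. Define $\rho_j$ by (16) for $j<j_0$, and put $\rho_j=L\gamma_j$ for $j\ge j_0$. Then (13) holds, and $M_j$ always meets $T_j$ when $j<j_0$.

Fix a line parallel to $e_1$ that meets $\Omega$. The intersection is an interval of length $2\gamma_0$. For $j\ge j_0$, call a point $x$ of the line a *$j$-center* if $x+\Delta_j\mathbb Z^n$ meets $T_j\cap\{w=0\}$. By Lemma 5.7 with $N=\gamma_j/\Delta_j$, every point of the line is within $\ell_j$ of a $j$-center. If $x_0$ lies on the line within $\gamma_{j+1}$ of a $j$-center, then $M_j$ meets $T_j$.

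Start with a closed subinterval of length $2\gamma_{j_0}$ in $\Omega$. In each interval of length $2\gamma_j$, take $m_j$ nonoverlapping subintervals of length $6\ell_j$. Within $\ell_j$ of the midpoint of each, choose a $j$-center, and keep the closed interval of length $2\gamma_{j+1}$ about it. The intervals kept are separated by gaps of at least $\ell_j$, and $\ell_j$ decreases strictly. By Proposition 5.8, the resulting Cantor set lies in $E(f)$.

By [8, Example 4.6], a Cantor set with these branching numbers and gaps has dimension at least
$$\liminf_{j\to\infty}\frac{\log(m_{j_0}\cdots m_{j-1})}{-\log(m_j\ell_j)}.$$
Up to constant factors, $m_i$ equals $\chi_i\gamma_i/\gamma_{i+1}$ and $m_j\ell_j$ equals $\gamma_j$. By (18), the limit is $1-\beta$.

This holds for an open set of parallel lines. For $n-1\le t\le n$, the upper integral of the $(t-n+1)$-dimensional Hausdorff measures of the parallel line sections of a set is at most a constant times its $t$-dimensional Hausdorff measure [17, Theorem 7.7]. Hence $\dim_HE(f)\ge n-\beta$. □

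### 5.5 Linearly Constrained Minimization

Now let $X$ be a polyhedron with nonempty interior, let $x_0\in X$, and let Algorithm 4.2 reject all infeasible trial points. Denote by $T_X(x)$ the tangent cone to $X$ at $x$. A point $x^*\in X$ is stationary if $\langle\nabla f(x^*),t\rangle\ge0$ for all $t\in T_X(x^*)$.

**Definition 5.12**

1. *The list $D$* conforms *to $X$ if each cone $T_X(x)$, $x\in X$, is generated by the elements of $D$ that it contains.*
2. *The function $f$ is* regular on $X$ *if the following holds at each stationary point $x^*$, with $W\triangleq T_X(x^*)\cap(-T_X(x^*))$. First, $\langle\nabla f(x^*),a\rangle\ne0$ for all $a\in\mathcal A\setminus W$. Second, $\nabla^2f(x^*)$ is nondegenerate on every subspace spanned by elements of $\mathcal A\cap W$.* □

A conforming list exists whenever the constraint matrix is rational, as it is in [19].

**Theorem 5.13 (Convergence to a Constrained Local Minimizer)** *Suppose that $D$ conforms to $X$ and that $f$ is regular on $X$. Then Theorem 5.5 holds for problem (2), for almost every $x_0\in X$, with local minimality understood relative to $X$.*

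**Proof.** We replace, in turn, the ingredients of the proof of Theorem 5.5.

*Failed searches.* Suppose that a local search fails at a point $y$ of a fixed bounded set, at a late level $j$. Consider the constraints that some step in $\Delta_jD$ would violate. Their slacks at $y$ are $O(\Delta_j)$. By compactness, for large $j$ they are all active on some nonempty face of $X$. By Hoffman's bound [11], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence this face contains a point $y'$ with $\|y'-y\|=O(\Delta_j)$.

Every $d\in D\cap T_X(y')$ gives a feasible step from $y$. There are finitely many tangent cones, so (6) and conformity yield
$$\langle\nabla f(y'),t\rangle\ge-C\gamma_j\|t\|\qquad\text{for all }t\in T_X(y').\tag{19}$$
Taking $t=x-y'$ for $x\in X$ shows that accumulation points of $\{y_j\}$ are stationary.

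*Local structure.* Let $x^*$ be stationary, with gradient $g^*$ and Hessian $H$. Then $g^*\perp W$. Conformity implies that $D\cap W$ spans $W$, so $H$ is nondegenerate on $W$. Each $d\in D\cap T_X(x^*)$ outside $W$ has $\langle g^*,d\rangle>0$. Hence
$$\langle g^*,t\rangle\ge c\operatorname{dist}(t,W)\qquad\text{for all }t\in T_X(x^*).\tag{20}$$
If $H$ is positive definite on $W$, or $W=\{0\}$, then (20) and Taylor's theorem show that $x^*$ is a strict local minimizer. Otherwise there is a $v\in W$ with $Q(v)<0$, and $x^*$ is a saddle point.

Let $u\triangleq y'-x^*$ be small. Then $-u\in T_X(y')$ and $W\subset T_X(y')$. Using these directions in (19), together with (20), gives
$$\operatorname{dist}(u,W)\le C(\gamma_j+\|u\|)\|u\|,\qquad\|u\|\le C\big(\gamma_j+\operatorname{dist}(u,W)\big)+o(\|u\|).$$
Hence failed searches near $x^*$ again occur within $C_1\gamma_j$ of it. The same calculation, with $0$ in place of $\gamma_j$, shows that stationary points are isolated. They form a closed set, so each bounded set contains finitely many.

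*Thinness of $Z_j$.* Let $x^*$ be a saddle point. Take $c_*$ and $C_*$ from Lemma 5.2, applied in the space $W$ with the directions $\mathcal A\cap W$. Choose $U$ so small that the preceding estimate and the first two conditions of (8) hold. We also require that $B(x^*,2R)$ meets only those constraint boundaries that contain $x^*$, and that $\langle\nabla f,a\rangle$ does not vanish on $U$ for $a\in\mathcal A\setminus W$.

Couple two passages whose starting points differ by an element of $W$. As long as $z-z'\in W$, the same steps are feasible for both, so (9) holds. For large $j$, (9) forces $a\in W$. Thus $z-z'$ stays in $W$, and the proof of (10) applies. Consequently every line parallel to $v$ meets $Z_j$ in a set of diameter $O(\gamma_{j+1})$.

The set $Z_j$ is measurable. Indeed, each finite record of polls and moves imposes finitely many strict or weak continuous inequalities on the starting point and on finitely many error values. So $Z_j$ is a countable union of projections of $\sigma$-compact sets. Fubini's theorem gives $\operatorname{vol}(Z_j)\le C\gamma_{j+1}\gamma_j^{n-1}$. Hence (11) holds with the sets $Z_j$ in place of their covers.

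*Leaving $U$.* Consider a passage as in the second part of Proposition 5.4. The quantity $\langle g^*,z-x^*\rangle$ is nonnegative and is initially $O(\gamma_j)$. Moves in $W$ leave it unchanged, and every other accepted move lowers it by at least $c\Delta_{j+1}$. So the moves outside $W$ have total length $O(\gamma_j)$.

The partial sums of the remaining moves form an $\varepsilon$-path in $W$, with $\varepsilon=C\gamma_j+\omega R$, that stays within $O(\gamma_j)$ of $z-x^*$. Lemma 5.2 and Taylor's theorem again give $f(z)\le f(x^*)-c_*R^2/4$ at the last point, for large $j$.

The rest of the proof of Theorem 5.5 is unchanged. □

## 6 Conclusion

The precision condition $\varphi_j=o(\Delta_j)$ leads pattern search to stationary points. We have shown that, for regular costs and bounded runs, the further condition $\liminf\chi_j=0$ leads it to strict local minimizers from almost every initial point, whatever the admissible errors. No curvature estimates, additional directions or random perturbations are needed. For three classical algorithms the condition cannot be weakened.

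These results concern limits and give no bound on running time. A deep refinement can make the following level long. We have also not determined whether regularity can be replaced by nonsingularity of the Hessians, or whether the condition is necessary for every direction set and polling rule.
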